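# Trading Examples for Expert Queries in Budgeted Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted deferral trains a router on $T$ labeled examples while consulting the experts as seldom as possible. Under boundedness conditions on the class and the loss, existing bounds give nearly full-information accuracy with $O(\log^3T)$ queries in the realizable case. We determine what is achievable for homogeneous linear routers over $n$ experts with Gaussian inputs in $\mathbb R^d$. For fixed $n,d$ and all $T\ge C/\epsilon$, the minimax number of queries needed for deferral loss $\epsilon$ is

$$\Theta\!\left(\log\frac1\epsilon+\Big(\frac{\log(1/\epsilon)}{\log(T\epsilon)}\Big)^{\kappa}\right),\qquad \kappa=\max\{0,\min\{n-3,\,d-2\}\}.$$

Matching full information therefore takes $\Omega(\log^\kappa T)$ queries, and no fixed power of $\log T$ suffices for all $n$ and $d$. The lower bound allows the learner to see the whole sample in advance and to obtain all $n$ costs of an example with one query. The matching algorithm makes one pass and consults at most one expert per example.

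## 1 Introduction

A deferral system sends each input to one of several experts. Training its router ordinarily means running all $n$ experts on all $T$ training examples. DeSalvo, Mohri, Mohri and Zhong (2025) proposed running at most one expert per example, and usually none.

Their strongest guarantee (their Appendix F) concerns the realizable case. For a finite class, $O(\log^3T)$ queries give error $\mathrm{polylog}(T)/T$. The hidden constants depend on a disagreement coefficient and a slope asymmetry, which they argue are bounded for common classes and losses. They handle infinite classes through covers and use linear routers as their main example.

Does a fixed power of $\log T$ suffice for linear routers? If not, how much accuracy does a logarithmic budget cost? We answer both questions up to constants, for homogeneous scores and Gaussian inputs, the classical setting in which active learning succeeds.

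**Contributions.** Section 3 gives a one-pass algorithm, and Section 4 states the geometric facts behind it. Section 5 gives matching upper and lower bounds on the number of queries, with three consequences.

- With five experts in $\mathbb R^4$, no algorithm matches full information using $O(\log T)$ queries.
- With seven experts in $\mathbb R^6$, no algorithm attains error $\mathrm{polylog}(T)/T$ using $O(\log^3T)$ queries.
- Disagreement-based sampling uses $\Omega(\log^{\kappa+1}T)$ queries when $\kappa\ge1$, a factor $\log T$ above the optimum.

**Novelty.** The difficulty lies in ruling out an expert who is right only in a small region where the cells of the other experts meet. That region can have many different aspect ratios. A point very close to the junction would test them all at once, but a sample of size $T$ is unlikely to contain one. We count the shapes that must be tested separately, and we show that everything else costs only $O(\log(1/\epsilon))$ queries.

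**Related Work.** For two classes, homogeneous halfspaces under log-concave inputs need about $d\log(1/\epsilon)$ labels (Balcan and Long, 2013). With membership queries at arbitrary points, convex partitions of fixed dimension can be learned with $\mathrm{poly}(n,\log(1/\epsilon))$ queries (Goldberg and Marmolejo-Cossío, 2018).

Lower bounds that hide a small region, and the observation that the number of available examples matters, go back to Dasgupta (2005). Diakonikolas, Kane and Ma (2024) prove a lower bound depending on the pool size for Gaussian halfspaces with an offset. Sharma (2026) proves one for homogeneous halfspaces under a marginal chosen according to the pool size. Dimension-dependent powers of $\log T$ appear in the lower bound of El-Yaniv and Wiener (2012), which concerns one specific algorithm. Hopkins, Kane and Lovett (2020) extend that technique to learners that may abstain but never err. Our bounds apply to all learners under one fixed marginal and are tight along the whole trade-off. We know of no earlier result of this kind for multiclass linear rules.

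Several ingredients are classical. The exponent comes from the fact that the caps of volume $v$ of a $p$-dimensional polytope cover volume of order $v\log^{p-1}(1/v)$ (Bárány and Larman, 1988). Our algorithm uses the sampling rule of Cohn, Atlas and Ladner (1994), with its standard analysis (Hanneke, 2014), and the vertex exchange used for barycentric spanners (Awerbuch and Kleinberg, 2004). Bressan et al. (2022) learn convex classes from seeds, assuming a margin and an oracle that supplies the seeds.

## 2 Two-stage deferral with linear routers

Fix $n,d\ge2$ and let $\kappa$ be as in the abstract. Constants $c,C$, and those in asymptotic notation, depend only on $n$ and $d$ unless stated otherwise.

An example is a pair $(x,y)$ with $x\sim N(0,I_d)$. Expert $k\in[n]$ has a cost $c_k(x,y)\in\{0,1\}$, which is hidden until queried. A *linear router* is a map

$$r(x)=\arg\max_{k\in[n]}w_k\cdot x,$$

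with ties going to the smallest index. A distribution is *realizable* if $c_k(x,y)=\mathbb 1_{k\ne r^*(x)}$ for some linear router $r^*$. The deferral loss of a map $f$ is then $\mathrm{err}(f)=\Pr[f(x)\ne r^*(x)]$. Appendix C shows that our bounds also apply under the realizability condition of DeSalvo et al., namely zero best-in-class surrogate loss.

We consider two kinds of randomized learner.

- A *stream learner* sees $T$ examples in order. It may query one expert on each example as it arrives, and it outputs a linear router. This is the protocol of DeSalvo et al.
- A *pool learner* sees all $T$ examples at once. Each adaptive query reveals the entire cost vector of one example, and the output is any measurable map.

A learner is *$\epsilon$-accurate* if, on every realizable distribution, its output has loss at most $\epsilon$ with probability at least $2/3$. Let $Q_{\rm stream}(T,\epsilon)$ and $Q_{\rm pool}(T,\epsilon)$ be the smallest query budgets of such learners. Clearly $Q_{\rm pool}\le Q_{\rm stream}$.

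Routers depend only on the direction of $x$. After a radial change of variables, we may therefore assume that $x$ follows the uniform probability measure $\mu$ on the unit ball $\mathbb B$. The *cell* of expert $k$ under $r$ is the convex set $\{x\in\mathbb B:r(x)=k\}$, and $K_k$ denotes the cell under $r^*$. The *distance* between two routers is the measure of the set where they differ. For a set $V$ of routers, $\mathrm{DIS}(V)$ is the set of points of $\mathbb B$ where two members of $V$ differ.

## 3 Budgeted deferral algorithm

All queries are made through one primitive. To *draw from* a region $R\subseteq\mathbb B$, wait for an example in $R$ and query a uniformly random expert $k$. Return $(x,k)$ if the cost is zero, and otherwise repeat.

Exactly one expert has zero cost, so the returned point is uniform on $R$ and $k=r^*(x)$. In expectation, a draw uses $n$ queries and $n/\mu(R)$ examples. We call $1/\mu(R)$ the *weight* of the draw.

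The algorithm keeps a set $S$ of discovered experts. Each $k\in S$ has a *seed*, a $d$-dimensional simplex $\Delta_k\subseteq K_k$. For a simplex $\Delta$ with barycentric coordinates $b_0,\dots,b_d$, write

$$\Delta^+=\{x\in\mathbb B:\ \max_j|b_j(x)|\le5\}.$$

The parameters are a large constant $m$ and a resolution $\tau$, which will be of order $\max\{\epsilon^2,1/T\}$.

**Algorithm 1.** Begin with $S=\emptyset$. The initial stage is a single draw from $\mathbb B$, which triggers the interruption rule below. Each later stage has four steps.

1. **Enclose.** For each $k\in S$, start from $\Delta=\Delta_k$. At level $i=1,2,\dots$, make up to $mi$ draws from $\Delta^+$. As soon as one returns $(x,k)$ with $|b_j(x)|\ge2$ for some $j$, replace vertex $j$ by $x$ and go to the next level. If none does, finish with $U_k=\Delta^+$.
2. **Refine.** Let $V$ be the set of linear routers over the experts in $S$ whose cell $k$ lies in $U_k$ for every $k\in S$. While $\mu(\mathrm{DIS}(V))>\tau$, make $m$ draws from $\mathrm{DIS}(V)$ and delete the inconsistent routers. Then pick $\hat r\in V$.
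3. **Test.** If $|S|<n$, form the region $W$ of Lemma 3 for $\hat r$, and make $\lceil m\mu(W)/\tau\rceil$ draws from it.
4. **Return** a linear router over all $n$ experts within distance $\epsilon/2$ of $\hat r$.

*Interruption.* If a draw from a region $R$ returns an expert $k\notin S$, abandon the stage. Keep drawing from $R$ until $m$ further points with expert $k$ have appeared. Let $\Delta_k$ be a simplex of largest volume with vertices among these points. Add $k$ to $S$ and start a new stage.

The algorithm outputs an arbitrary router if a required choice is impossible or if it exceeds one of the budgets fixed in Appendix A.4.

## 4 Sampling Regions and Their Guarantees

Let $r^S$ be the router that maximizes the scores of $r^*$ over $S$ alone, and let $K^S_k\supseteq K_k$ be its cells. Then $r^S(x)=r^*(x)$ exactly when $r^*(x)\in S$.

An *ideal stage* is one whose draws return $r^S(x)$ in place of $r^*(x)$, so that it is never interrupted. A real stage can be coupled with an ideal one so that they use the same regions and points, up to and including the interrupting draw. Put $\delta=1/(12(n+1)(n+5))$.

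**Lemma 1 (Enclosure).** *In an ideal stage, Step 1 started from a seed of measure $v$ returns a set with $\mu(U_k)\le10^dd!\,\mu(K_k^S)$. With probability at least $1-\delta$, this set contains $K_k^S$. The expected number of draws is $O(\log(2/v))$, and their total weight is $O(1/v)$.*

Linear routers have an unbounded disagreement coefficient (Proposition 7). Restricting each cell to its enclosure makes it bounded.

**Lemma 2 (Bounded Disagreement).** *There is a constant $\theta_0$ with the following property. Suppose that $K_k^S\subseteq U_k$ and $\mu(U_k)\le10^dd!\,\mu(K_k^S)$ for all $k\in S$. For $\eta>0$, let $V_\eta$ be the set of members of $V$ within distance $\eta$ of $r^S$. Then $\mu(\mathrm{DIS}(V_\eta))\le\theta_0\eta$.*

It remains to search for undiscovered experts. This is the only step in which $\kappa$ appears.

**Lemma 3 (Test Region).** *There is a constant $c_0\in(0,1/3]$ such that the following holds for $\epsilon^2\le\tau\le c_0\epsilon$. For every linear router $\hat r$ over at most $n-1$ experts, there is a set $W\subseteq\mathbb B$ with*

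$$2\tau\le\mu(W)\le C\tau\Big(\frac{\log(1/\epsilon)}{\log(\epsilon/\tau)}\Big)^\kappa$$

*such that, for every cell $K$ of $\hat r$ and every homogeneous halfspace $H$,*

$$\mu(K\cap H)\ge\frac{\epsilon}{2n^2}\quad\Longrightarrow\quad\mu(W\cap K\cap H)\ge2\tau.$$

The three lemmas are proved in Appendix A.

## 5 Label Complexity

Write

$$\Gamma(T,\epsilon)=\log\frac1\epsilon+\Big(\frac{\log(1/\epsilon)}{\log(T\epsilon)}\Big)^\kappa.$$

**Theorem 4 (Label Complexity Upper Bound).** *For $\epsilon\le c$ and $T\ge C/\epsilon$, Algorithm 1 gives $Q_{\rm stream}(T,\epsilon)\le C\,\Gamma(T,\epsilon)$.*

The proof is in Appendix A.4. Even the stronger protocol cannot improve on this bound.

**Theorem 5 (Label Complexity Lower Bound).** *For $\epsilon\le c$ and $T\ge2/\epsilon$, we have $Q_{\rm pool}(T,\epsilon)\ge c\,\Gamma(T,\epsilon)$. Moreover, if $\kappa\ge1$, there is a target $r_0$, independent of $T$ and $\epsilon$, on which every $\epsilon$-accurate pool learner makes at least*

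$$c\Big(\frac{\log(1/\epsilon)}{\log(T\epsilon)}\Big)^\kappa-1$$

*queries in expectation.*

The proof is in Appendix B. Every nonempty cell of $r_0$ has constant measure. Thus the learner pays for the search even when no rarely useful expert is present.

With full information the minimax loss is $\Theta(1/T)$. The lower bound already holds for two experts (Long, 1995), and Theorem 4 attains it. Substituting into $\Gamma$ gives the cost of approaching this accuracy.

**Corollary 6 (The Cost of Accuracy).** *In both protocols, the minimax number of queries is as follows. Constants may also depend on $a$ and $\gamma$.*

| Target loss $\epsilon$ | Queries |
|---|---|
| $C/T$ | $\Theta(\log T+\log^\kappa T)$ |
| $(\log T)^a/T$, $a>0$ | $\Theta\big(\log T+(\log T/\log\log T)^\kappa\big)$ |
| $T^{-1+\gamma}$, $0<\gamma<1$ | $\Theta(\log T)$ |

*For $1\le b<\kappa$, a budget of $O(\log^bT)$ suffices if and only if $T\epsilon\ge\exp\big(\Omega(\log^{1-b/\kappa}T)\big)$.*

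The second row is the accuracy regime of DeSalvo et al. For $n\ge7$ and $d\ge6$, it grows faster than $\log^3T$. This does not contradict their conditional theorem. It shows that, for linear routers, no algorithm can meet their guarantee with constants depending only on $n$ and $d$.

Sampling from the disagreement region costs a further logarithmic factor.

**Proposition 7 (Disagreement-Based Sampling).** *Let $\kappa\ge1$ and let the target be $r_0$.*

1. *The routers within distance $\eta$ of $r_0$ have a disagreement region of measure $\Omega(\eta\log^\kappa(1/\eta))$ as $\eta\to0$.*
2. *Let $V_t$ be the set of linear routers consistent with all costs of the first $t$ examples. A learner that queries with at least constant probability whenever $x_{t+1}\in\mathrm{DIS}(V_t)$ makes $\Omega(\log^{\kappa+1}T)$ queries in expectation.*

Part 2 covers the sampling rule of DeSalvo et al., run on linear routers with the zero-one loss and uniform expert selection. Members of $V_t$ have zero empirical loss and are never pruned, so the rule queries with probability at least $2/n$ on $\mathrm{DIS}(V_t)$.

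## 6 Conclusion

For realizable linear routing, the trade-off among examples, queries and accuracy is given by $\Gamma(T,\epsilon)$, and one pass with one query per example attains it. Full-information accuracy costs a power of $\log T$ that grows with the number of experts until the dimension caps it. Our bounds are tight for each fixed $n$ and $d$. We have not optimized the constants, which grow rapidly with these parameters, and we make no claim about running time.

## Appendix A. Proofs of the Upper Bound

We use two published facts.

- **Net theorem** (Blumer et al., 1989). Given $\alpha,\delta>0$ and a bound on the VC dimension of a family of sets, all sufficiently large $m$ have the following property. Under any distribution, with probability at least $1-\delta$, a sample of $m$ independent points meets every member of probability at least $\alpha$.
- **Grünbaum's inequality** (1960). A halfspace whose boundary passes through the centroid of a convex body contains at least a $1/e$ fraction of its volume.

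Our families consist of Boolean combinations of $O(1)$ halfspaces, so they have VC dimension $O(1)$. All regions used are semialgebraic and hence measurable.

### A.1 Proof of Lemma 1

Write $K=K_k^S$. By convexity, $\Delta\subseteq K$ throughout. In the coordinates $b_1,\dots,b_d$, the simplex has volume $1/d!$ and $\Delta^+\subseteq[-5,5]^d$. Hence $\mu(\Delta^+)\le10^dd!\,\mu(\Delta)$, which gives the bound on $\mu(U_k)$.

Replacing vertex $j$ by $x$ multiplies the volume by $|b_j(x)|\ge2$. At level $i$ we therefore have $\mu(\Delta)\ge2^{i-1}v$. There are at most $1+\log_2(1/v)$ levels, and the total weight is at most $\sum_i mi\,2^{1-i}/v=4m/v$.

Suppose that $K\not\subseteq\Delta^+$ at level $i$. By convexity, $K$ contains a point $z$ with $\max_j|b_j(z)|=5$. The set $(z+\Delta)/2$ lies in $K$, has measure $2^{-d}\mu(\Delta)$, and satisfies $2\le\max_j|b_j|\le3$. So each draw advances the level with probability at least $q=1/(20^dd!)$.

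Such a level takes at most $1/q$ draws in expectation, and it is the last level with probability at most $e^{-qmi}$. For large $m$ these probabilities sum to at most $\delta$. This proves the containment claim.

At a level with $K\subseteq\Delta^+$, we have $\mu(K)/(10^dd!)\le\mu(\Delta)\le\mu(K)$. Since the volume at least doubles at each level, there are $O(1)$ such levels. Each takes $O(\log(2/v))$ draws. ∎

### A.2 Proof of Lemma 2

Every point of $\mathrm{DIS}(V_\eta)$ lies in $K'\setminus K_k^S$, where $K'$ is the cell of some $k\in S$ under some member of $V_\eta$. Fix $k$ and write $K=K_k^S$. It suffices to cover all these differences by one set of measure $O(\eta)$.

If $\mu(K)\le e2^d\eta$, then $U_k$ is such a set. So assume $\mu(K)>e2^d\eta$, and replace $K$ by its closure, which adds a null set. Let $o$ be its centroid. Then

$$K=\mathbb B\cap\bigcap_i\{\phi_i\le1\}$$

for at most $n$ affine functions with $\phi_i(o)=0$. Let $P_i$ be the convex hull of $o$ and $K\cap\{\phi_i=1\}$, and put $v_i=\mu(P_i)$. Dilations below are about $o$.

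Take $x\in K'\setminus K$, and let $i$ maximize $\phi_i(x)$, with value $1+h>1$. The point $o+(x-o)/(1+h)$ lies in $K\cap\{\phi_i=1\}$, so $x\in(1+h)P_i$.

Let $A=K\cap\{\phi_i>1-h\}$. The midpoint of $x$ and any point of $A\cap K'$ belongs to $K'$ and has $\phi_i>1$, so it lies in $K'\setminus K$. Since $\mu(K\triangle K')\le\eta$,

$$\mu(A)\le2^d\mu(K'\setminus K)+\mu(K\setminus K')\le2^d\eta.$$

If $h\ge1$, Grünbaum's inequality would give $\mu(A)\ge\mu(K)/e>2^d\eta$. Hence $h<1$. Then $A\supseteq P_i\setminus(1-h)P_i$, so $\mu(A)\ge hv_i$. It follows that

$$h\le h_i:=\min\{1,\,2^d\eta/v_i\},$$

where $h_i=1$ if $v_i=0$.

Thus $x\in\bigcup_i\big((1+h_i)P_i\setminus P_i\big)$. This set does not depend on $K'$, and its measure is at most $\sum_i2^dh_iv_i\le n4^d\eta$. ∎

### A.3 Proof of Lemma 3

**Coordinates.** The differences of the weight vectors of $\hat r$ span at most $n-2$ dimensions. Choose a subspace $E$ containing them, of dimension $p=\min\{\max\{n-2,1\},d\}$. Note that $\min\{p,d-1\}=\kappa+1$.

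Up to a null set, each cell has the form $\mathbb B\cap(Z+E^\perp)$, where $Z\subseteq E$ is a cone defined by at most $n$ linear inequalities. Cut $Z$ along the orthants of an orthonormal basis of $E$, and triangulate each full-dimensional piece using its extreme rays. Up to null sets, this splits $Z+E^\perp$ into $O(1)$ cones

$$G=\Big\{\sum_{i=1}^dt_iu_i:\ t_1,\dots,t_p\ge0\Big\}.$$

Here $u_1,\dots,u_p$ are linearly independent unit vectors in one orthant of $E$, and $u_{p+1},\dots,u_d$ form an orthonormal basis of $E^\perp$. Vectors in a common orthant have nonnegative inner products. Therefore $\max_i|t_i|\le\|x\|\le\sum_i|t_i|$ on $G$.

For $s\in(0,1]^d$, define the box

$$B(s)=\{x\in G:\ |t_i|\le s_i/d\text{ for all }i\}\subseteq\mathbb B.$$

Its measure is $J\prod_is_i$ for some $J=J(G)\le1$.

**The region.** Put $\beta=(2d)^{-d}$ and $\rho=(\tau/\epsilon)^{1/(\kappa+1)}$. For every cone $G$ of every cell, and every $I\subseteq[d]$ of size $\kappa+1$, include in $W$ all boxes $B(s)$ such that:

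- $s_i=1$ for $i\notin I$;
- $s_i$ is an integer power of $\rho$ for the first $\kappa$ indices of $I$;
- $\mu(B(s))=2\tau/\beta$.

The last condition determines the remaining coordinate. It also forces $s_i\ge\tau\ge\epsilon^2$ for all $i$. So each of the $\kappa$ grid coordinates takes $O(\log(1/\epsilon)/\log(\epsilon/\tau))$ values. This gives the upper bound on $\mu(W)$.

**A box adapted to the halfspace.** Suppose that $\mu(K\cap H)\ge\epsilon/(2n^2)$. Then some cone $G$ of the cell $K$ has $\mu(G\cap H\cap\mathbb B)\ge c\epsilon$. Up to a null set, write $H=\{\sum_ia_it_i>0\}$.

Changing the sign of $u_i$ for $i>p$ does not change the boxes, so assume $a_i\ge0$ for $i>p$. Some coefficient is positive, since $H$ meets $G$. Normalize so that $a_j=\max_ia_i=1$. The negative coefficients have indices in $[p]\setminus\{j\}$, so there are at most $\kappa+1$ of them. Choose $I$ of size $\kappa+1$ containing these indices and not $j$.

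Let $\sigma_i=1/\max\{1,|a_i|\}$, so that $\sigma_i=1$ outside $I$. On $G\cap\mathbb B$, each term $a_it_i$ is at most $1$. On $G\cap H\cap\mathbb B$ the terms have a positive sum, so each is also at least $-d$. Together with $|t_i|\le1$, this gives $|t_i|\le d\sigma_i$ for all $i$. Thus $G\cap H\cap\mathbb B\subseteq d^2B(\sigma)$, and $\mu(B(\sigma))\ge c'\epsilon$.

**Rounding.** Round the first $\kappa$ coordinates of $\sigma$ in $I$ down to powers of $\rho$. The resulting box has measure at least $c'\epsilon\rho^\kappa=c'\tau/\rho$. This is at least $2\tau/\beta$ if $c_0$ is small enough. Reduce the last coordinate in $I$ until the measure equals $2\tau/\beta$. We obtain one of the boxes $B(s)$ of $W$, with $a_js_j=1$ and $|a_i|s_i\le1$ for all $i$.

For a uniform point of $B(s)$, the variables $\xi_i=d\,t_i/s_i$ are independent and uniform on $[0,1]$ or $[-1,1]$. The point lies in $H$ whenever $\xi_j>1/2$ and $|\xi_i|\le1/(2d)$ for all $i\ne j$. This event has probability at least $\frac14(2d)^{1-d}\ge\beta$. Hence $\mu(W\cap K\cap H)\ge2\tau$.

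Finally, some cell and halfspace satisfy $\mu(K\cap H)\ge1/(2n)$, so $\mu(W)\ge2\tau$. ∎

### A.4 Proof of Theorem 4

For now, let the stream be infinite and fix any $\tau\in[\epsilon^2,c_0\epsilon]$. To track queries and examples together, give a draw from $R$ the *price*

$$\pi(R)=\frac1F+\frac{\tau}{\mu(R)},\qquad F=\log\frac1\epsilon+\Big(\frac{\log(1/\epsilon)}{\log(\epsilon/\tau)}\Big)^\kappa.$$

We show that the algorithm succeeds at constant total price. Condition on the history before a stage, and suppose that all seeds have measure at least $\tau/A$, for a constant $A\ge1$.

**(a) The price of a stage.** The initial stage has price at most $2$. For a later stage, consider its ideal version. By Lemma 1 and the bound $\log(1/\tau)\le2F$, Step 1 has expected price $O(A)$. Except with probability $n\delta$, it gives $K_k^S\subseteq U_k$ for all $k\in S$. Assume this event, so that $r^S\in V$ throughout Step 2.

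Consider a round of Step 2 with $D=\mathrm{DIS}(V)$. By the net theorem, with probability at least $1/2$ the round deletes every router at distance more than $\mu(D)/(2\theta_0)$ from $r^S$. Lemma 2 then shows that $\mu(D)$ is at least halved. Since $\mu(D)$ never increases, it spends at most two rounds in expectation in each interval $(2^{-j-1},2^{-j}]$. So Step 2 makes $O(\log(1/\tau))$ draws of total weight $O(1/\tau)$ in expectation.

By Lemma 3, Step 3 makes $O(F)$ draws of total weight $O(1/\tau)$.

Markov's inequality now gives a constant $P=P(A)\ge2$ such that, except with probability $(n+1)\delta$, the enclosures are valid and the ideal stage has price at most $P$. The same price bound holds for the real stage, up to and including any interrupting draw.

**(b) An uninterrupted stage is accurate.** With valid enclosures, $\hat r$ is within distance $\tau\le\epsilon/2$ of $r^S$. If $|S|=n$, then $r^S=r^*$, so $\mathrm{err}(\hat r)\le\epsilon/2$.

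Suppose instead that $|S|<n$ and $\mathrm{err}(\hat r)>\epsilon/2$. Then for some $j\in S$ and $k\ne j$, the cell $K$ of $j$ under $\hat r$ satisfies $\mu(K\cap K_k)\ge\epsilon/(2n^2)$. Both $K_j$ and $K_k$ are nonempty, so these two experts have different weight vectors in $r^*$. Let $H$ be the halfspace on which $r^*$ ranks $k$ ahead of $j$. It contains $K_k$ and misses $K_j$.

By Lemma 3, $r^*\ne\hat r$ on a subset of $W$ of measure at least $2\tau$. Hence $r^*\ne r^S$ on a subset of $W$ of measure at least $\tau$. Any draw in that subset interrupts the stage. Step 3 misses it with probability at most $e^{-m}\le\delta$.

When $\mathrm{err}(\hat r)\le\epsilon/2$, Step 4 is possible, because $r^*$ is a candidate. Its output has loss at most $\epsilon$.

**(c) An interruption gives a good seed.** Call a draw from $R$ *unlucky* if it returns an expert $k$ with

$$\frac{\mu(R\cap K_k)}{\mu(R)}<\frac{\delta\,\pi(R)}{nP}.$$

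Given the past, this has probability at most $\delta\pi(R)/P$. So with probability at least $1-\delta$, no draw is unlucky among those whose cumulative price in the stage is at most $P$.

Suppose that the interrupting draw is not unlucky. Collecting $m$ further points of $R\cap K_k$ then has expected price at most $mnP/\delta$. Except with probability $\delta$, its price is at most $mnP/\delta^2$. Also, since $\pi(R)\mu(R)\ge\tau$,

$$\mu(R\cap K_k)\ge\frac{\delta\tau}{nP}.$$

The $m$ points are independent and uniform on $R\cap K_k$, and $\Delta_k\subseteq K_k$ by convexity. By maximality of $\Delta_k$, all $m$ points lie in the parallelepiped $\{|b_1|,\dots,|b_d|\le1\}$, whose volume is $2^dd!$ times that of $\Delta_k$. Apply the net theorem to complements of parallelepipeds. Except with probability $\delta$, this parallelepiped contains half of $R\cap K_k$. Then

$$\mu(\Delta_k)\ge\tau/A',\qquad A'=2^{d+1}d!\,nP/\delta.$$

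**(d) Combining the stages.** There are at most $n+1$ stages. The constant $m$ does not depend on $A$, so we may apply (a)–(c) to the stages in turn, replacing $A$ by $\max\{A,A'\}$ each time. Each stage fails with probability at most $(n+5)\delta$. Hence there is a constant $P^*$, independent of $\epsilon$ and $\tau$, such that with probability at least $11/12$ the algorithm attains loss at most $\epsilon$ at total price at most $P^*$.

Stop the algorithm before any draw that would take the total price above $P^*$. It then uses at most $nP^*F$ queries and $nP^*/\tau$ examples in expectation. Stop it also before either count exceeds twelve times its bound. By Markov's inequality, the success probability is still at least $3/4$.

Finally, take $\tau=\max\{\epsilon^2,\,12nP^*/T\}$, so that at most $T$ examples are used. For $\epsilon\le c_0$ and $T\ge C/\epsilon$, this choice lies in $[\epsilon^2,c_0\epsilon]$ and satisfies

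$$\log(\epsilon/\tau)\ge\min\{\log(1/\epsilon),\ \tfrac12\log(T\epsilon)\}.$$

Thus $F=O(\Gamma(T,\epsilon))$. ∎

## Appendix B. Proofs of the Lower Bounds

In every instance below, the label is the same fixed function of $x$, and expert $k$ predicts it correctly exactly on cell $k$ of the target. The labels therefore carry no information about the target.

### B.1 Lemma 8 and Proof

Assume $\kappa\ge1$ and put $p=\kappa+1$, so that $p+2\le n$ and $p+1\le d$. Define $r_0$ by

$$w_i=-e_i\ \ (i\le p),\qquad w_{p+1}=0,\qquad w_k=-e_1/2\ \ (k\ge p+2).$$

Its top score is $M(x)=\max\{0,-x_1,\dots,-x_p\}$. It never selects an expert $k\ge p+2$.

**Lemma 8 (Hidden Cells).** *There are constants $0<c_1\le1\le C_1$ such that, for all $v\in(0,1)$ and $\Lambda>0$, there is a family of*

$$N\ge\Big(\frac{\log(1/v)}{\kappa\Lambda}\Big)^\kappa$$

*linear routers $r_s$ with the following properties. The router $r_s$ selects expert $n$ on a set $H_s$ and agrees with $r_0$ elsewhere. With $O_s=H_s\cap\bigcup_{s'\ne s}H_{s'}$,*

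$$c_1v\le\mu(H_s)\le C_1v,\qquad\mu(O_s)\le pC_1ve^{-\Lambda}.$$

*Proof.* For $s\in(0,1]^p$, let $h=\min_is_i/(2p)$. Obtain $r_s$ from $r_0$ by setting

$$w_n=h\Big(e_{p+1}-\sum_{i\le p}\frac{e_i}{s_i}\Big).$$

Expert $n$ is then selected exactly on

$$H_s=\Big\{x\in\mathbb B:\ \sum_{i\le p}\frac{x_i}{s_i}+\frac{M(x)}h<x_{p+1}\Big\}.$$

The negative terms of the sum have total size at most $pM(x)/\min_is_i=M(x)/(2h)$. So on $H_s$,

$$\sum_{i\le p}\frac{\max\{x_i,0\}}{s_i}+\frac{M(x)}{2h}<1.$$

Since $2h\le s_i$, this gives $H_s\subseteq B_s:=\{x\in\mathbb B:|x_i|\le s_i\text{ for all }i\le p\}$. Moreover $\mu(B_s)\le C_1\prod_is_i$.

In the other direction, $H_s$ contains every point with $0\le x_i\le s_i/(4pd)$ for $i\le p$, with $1/(2d)<x_{p+1}<1/d$, and with $|x_i|<1/d$ for $i>p+1$. Hence $\mu(H_s)\ge c_1\prod_is_i$.

Now let each of $s_1,\dots,s_\kappa$ range over the values $e^{-j\Lambda}$, for integers $0\le j\le\log(1/v)/(\kappa\Lambda)$. Put $s_p=v/(s_1\cdots s_\kappa)$, which is at most $1$. This gives the required number of routers, each with $\prod_is_i=v$.

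For $s'\ne s$, the $p$ ratios $s_i'/s_i$ are integer powers of $e^\Lambda$. Their product is $1$, and they are not all $1$. So $s_i'\le e^{-\Lambda}s_i$ for some $i$. Therefore

$$O_s\subseteq\bigcup_{i\le p}\big(B_s\cap\{|x_i|\le e^{-\Lambda}s_i\}\big),$$

and each set in this union has measure at most $C_1ve^{-\Lambda}$. ∎

### B.2 Proof of Theorem 5

**The search term.** Suppose $\kappa\ge1$. Apply Lemma 8 with

$$v=3\epsilon/c_1,\qquad\Lambda=\log(12pC_1vT).$$

Since $T\epsilon\ge2$, we have $0<\Lambda=O(\log(T\epsilon))$. So for small $\epsilon$,

$$N\ge c\big(\log(1/\epsilon)/\log(T\epsilon)\big)^\kappa.$$

Also $\mu(O_s)\le1/(12T)<\epsilon$. The sets $H_s\setminus O_s$ are pairwise disjoint and have measure more than $2\epsilon$. Thus no map is within distance $\epsilon$ of two of the routers $r_s$.

Fix an $\epsilon$-accurate pool learner and choose $s$ uniformly. Run the learner with targets $r_0$ and $r_s$, using the same sample and the same internal randomness. The run with $r_0$ is independent of $s$. Let $Q_0$ be its number of queries.

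The two runs coincide unless the run with $r_0$ queries a point of $H_s$. So success on $r_s$ requires one of three events.

- The sample meets $O_s$. This has probability at most $1/12$.
- The run with $r_0$ queries a point of $H_s\setminus O_s$. By disjointness, this has probability at most $\mathbb E[Q_0]/N$.
- The output of the run with $r_0$ is within distance $\epsilon$ of $r_s$. This has probability at most $1/N$.

Hence $2/3\le1/12+(\mathbb E[Q_0]+1)/N$, which gives $\mathbb E[Q_0]\ge7N/12-1$.

**The logarithmic term.** This is the standard counting bound, and it holds for every $\kappa$. Take $N'=\lfloor1/(2\epsilon)\rfloor$ equally spaced unit vectors $u$ in a plane. For each, let $w_1=u$ and $w_2=-u$, with all other weights zero. These routers are at pairwise distance at least $2/N'>2\epsilon$.

A query has two possible answers. For a fixed sample and fixed randomness, a learner with budget $Q$ therefore has at most $2^Q$ possible outputs. Each is accurate for at most one target, so $2^Q\ge2N'/3$.

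For small $\epsilon$, the two bounds together give $Q_{\rm pool}(T,\epsilon)\ge c\,\Gamma(T,\epsilon)$. ∎

### B.3 Proof of Proposition 7

Apply Lemma 8 with $\Lambda=\log(2pC_1/c_1)$. It gives $N=\Omega(\log^\kappa(1/v))$ disjoint sets $H_s\setminus O_s$, each of measure at least $c_1v/2$. Taking $v=\eta/C_1$ proves part 1.

For part 2, take $v=1/(2C_1t)$. Each $H_s$ avoids the first $t$ examples with probability at least $1/2$. In that case $r_s$ and $r_0$ both lie in $V_t$, so $H_s\subseteq\mathrm{DIS}(V_t)$. Therefore

$$\mathbb E\,\mu(\mathrm{DIS}(V_t))\ge\frac{Nc_1v}{4}=\Omega\Big(\frac{\log^\kappa t}{t}\Big).$$

Summing over $t<T$ completes the proof. ∎

## Appendix C. Relation to Surrogate Realizability

For a score function $g$, DeSalvo et al. use the surrogate loss

$$\mathscr E(g)=\mathbb E\sum_k(1-c_k)\,\Psi\big(\mathrm{softmax}_k(g(x))\big).$$

They assume that every example has a zero-cost expert. Their realizable case is $\mathscr E^*=0$, where $\mathscr E^*$ is the infimum of $\mathscr E$ over the class, here the linear scores.

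Fix any continuous non-increasing $\Psi$ on $(0,1]$ with $\Psi(1)=0<\Psi(1/2)$, such as $-\log u$ or $1-u$. Let $r_g$ be the router induced by $g$. An expert that is not selected has softmax weight at most $1/2$, so

$$\Pr\big[\{k:c_k=0\}\ne\{r_g(x)\}\big]\le\mathscr E(g)/\Psi(1/2).\tag{1}$$

**Lower bound.** Every target in Appendix B has a unique top score almost surely. Scaling its weights to infinity gives $\mathscr E^*=0$ by bounded convergence, since the integrand is at most $\Psi(1/n)$. By (1), excess surrogate loss at most $\Psi(1/2)\epsilon$ implies deferral loss at most $\epsilon$. Theorem 5 therefore applies to surrogate guarantees as well.

**Upper bound.** Suppose $\mathscr E^*=0$. Choose linear scores $g$ that make the right side of (1) at most $\min\{\epsilon,1/(12T)\}$. With probability at least $11/12$, all $T$ cost vectors agree with those of the realizable distribution with target $r_g$. On that distribution, Algorithm 1 succeeds with probability at least $3/4$. On the original distribution, it therefore has deferral loss at most $2\epsilon$ with probability at least $2/3$, using the same budget.
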